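# Separating rank inequalities for the maximum stable set problem is $\Sigma_2^P$-complete, even with a logarithmic gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank inequality of a vertex subset $U$ of a graph $G$ bounds the sum of the variables in $U$ by the stability number of $G[U]$. Coniglio and Gualandi modeled the separation of these inequalities as a bilevel program, placed it in $\Sigma_2^P$, and proved $\mathcal{NP}$-hardness for related problems. We show that the separation problem is $\Sigma_2^P$-complete. More strongly, for an absolute constant $c>0$, it is $\Sigma_2^P$-hard on $n$-vertex graphs to distinguish a point violating some rank inequality by a factor $c\ln n$ from a point satisfying all of them. This is optimal up to the constant, as an $\mathcal{NP}$ oracle suffices to approximate the largest violation factor within $1+\ln n$. The hardness holds for points with equal coordinates that lie in the $\vartheta$-body and satisfy all rounded fractional rank inequalities, as well as all rank inequalities with right-hand side at most $n^\delta$, for a constant $\delta>0$. We also show that weighted optimization over the closure of rank inequalities is $\Pi_2^P$-complete, with the same gap.

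**Keywords:** Maximum stable set problem, Rank inequalities, Separation, Bilevel programming, Polynomial hierarchy, Hall ratio

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and stability number $\alpha(G)$, and let $STAB(G)$ be the convex hull of the incidence vectors of its stable sets. We write $x(U)=\sum_{i\in U}x_i$. The *Rank Inequalities* (RIs) of Chvátal [Chv75] define the following relaxation of $STAB(G)$:

$$RSTAB(G)=\{x\in\mathbb R^V_+ : x(U)\le\alpha(G[U])\quad\forall U\subseteq V\}.$$

Clique, odd hole, odd antihole, web, and antiweb inequalities all belong to this family. For $x^*\ge 0$, the largest factor by which a RI is violated is

$$\rho(G,x^*)=\max_{\emptyset\ne U\subseteq V}\frac{x^*(U)}{\alpha(G[U])},$$

so that $x^*\in RSTAB(G)$ exactly when $\rho(G,x^*)\le1$. For the all-one vector $\mathbf 1$, the number $\rho(G,\mathbf 1)$ is the *Hall ratio* of $G$.

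Coniglio and Gualandi [CG14] studied the exact separation of RIs. They gave a bilevel formulation and observed that the problem lies in $\Sigma_2^P$. To avoid the second level, they proposed to either relax the right-hand side or fix it. Their hardness results concern $\mathcal{NP}$-hardness only. They therefore leave open whether the whole family can be separated by a single level Mixed-Integer Linear Program (MILP) of polynomial size, constructed in polynomial time.

We show that it cannot, unless the polynomial hierarchy collapses, because the separation problem is $\Sigma_2^P$-complete. Under the same assumption, we determine how well a polynomial-time algorithm with an $\mathcal{NP}$ oracle (equivalently, with a MILP solver at unit cost) can approximate $\rho(G,x^*)$: the best factor is $\Theta(\log n)$. The same threshold holds for the Hall ratio and for weighted optimization over $RSTAB(G)$. Since such an algorithm can optimize exactly over $STAB(G)$, the relaxation is harder than the polytope it relaxes.

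Section 2 reviews earlier work. Section 3 proves the upper bounds and states the main theorem. In Section 4, we obtain a logarithmic gap for an abstract set system, and in Section 5 we transfer it to stable sets. Section 6 completes the proof and derives its consequences. Section 7 discusses limitations and open questions.

## 2 Related work

Let $QSTAB(G)$ be the relaxation given by nonnegativity and clique inequalities. The $\vartheta$-body is

$$THETA(G)=\left\{x:\ \exists Y\text{ with }\begin{pmatrix}1&x^T\\x&Y\end{pmatrix}\succeq0,\ \operatorname{diag}(Y)=x,\ Y_{ij}=0\ \ \forall\{i,j\}\in E\right\}.\tag{1}$$

It is convex and lies between $STAB(G)$ and $QSTAB(G)$ [GLS88]. For a relaxation $P(G)$, we put $\alpha_P(G,w)=\max\{wx:x\in P(G)\}$. We omit $w$ when $w=\mathbf 1$ and the subscript when $P=STAB$, and we write $\vartheta(G)=\alpha_{THETA}(G)$.

The closest work is [CG14]. It proves that recognizing a RI is $\mathcal{NP}$-hard, and that so is finding a maximum weight induced subgraph with stability number at most a given $\bar\alpha$. It also introduces the *Rounded Fractional Rank Inequalities* (RFRIs) $x(U)\le\lfloor\alpha_{QSTAB}(G[U])\rfloor$. The approach with a fixed right-hand side is developed further in [CG17, CG22]. We are not aware of an earlier $\Sigma_2^P$-hardness result for the separation of RIs or for the Hall ratio.

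Lodi, Ralphs, and Woeginger [LRW14] used the polynomial hierarchy to rule out compact single level formulations for a different separation problem. Clique interdiction is $\Sigma_2^P$-complete by a result of Rutenburg [Rut94]; see [GW23] for a general framework. By complementation, this covers the subgraph problem above when $\bar\alpha$ is part of the input. It does not settle the separation of RIs, where a negative instance must satisfy the inequalities of all right-hand sides at once.

The ratio between the fractional chromatic number and the Hall ratio is unbounded [BLM+22, DOW20], even when the Hall ratio is close to 2 [DHY26]. It is always $O(\log n)$ [DOW20], and Steiner [Ste25] showed that it can be $\Omega(\log n/(\log\log n)^3)$. These results concern one particular estimate of the Hall ratio, whereas ours concerns all polynomial-time algorithms with an $\mathcal{NP}$ oracle. Greedy coloring shows that the chromatic number is also within $O(\log n)$ of the Hall ratio. Hence the latter is $\mathcal{NP}$-hard to approximate within $n^{1-\epsilon}$ by [FK98, Zuc07], but this gives no obstruction once the oracle is available.

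Our proof borrows several ideas.

- Layers of rapidly increasing size appear in [DOW20, Ste25].
- Dispersers and list decoding were used for inapproximability in the polynomial hierarchy by Umans [Uma99] and by Mossel and Umans [MU02].
- Our graph extends the conflict graph of Feige et al. [FGL+96]. Covering such a graph evenly by random proofs is an idea of Feige and Kilian [FK98].
- To obtain such proofs, we use Kilian's randomization [Kil88] of Barrington's programs [Bar89], in the spirit of [DFK+92].
- The induction in Lemma 5.1 is akin to the substitution arguments for narrow graphs in [CS08, CZ12].

## 3 Preliminaries: upper bounds and the main theorem

We consider two decision problems with rational data.

**Definition. [RI-SEP]:** *Given $G$ and $x^*\ge0$, decide whether $x^*$ violates a RI.*

**Definition. [RI-OPT]:** *Given $G$, $w\ge0$, and $w_0$, decide whether $\alpha_{RSTAB}(G,w)\ge w_0$.*

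**Proposition 3.1.** *RI-SEP belongs to $\Sigma_2^P$, and RI-OPT belongs to $\Pi_2^P$.*

*Proof.* For RI-SEP, as in [CG14], guess $U$ and check that every stable subset of $U$ has fewer than $x^*(U)$ vertices.

If $\alpha_{RSTAB}(G,w)<w_0$, a basic optimal dual solution certifies this with at most $n$ RIs and multipliers of polynomial size. Guess the sets, their integer right-hand sides, and the multipliers. Checking that each right-hand side is at least the corresponding stability number is a co-$\mathcal{NP}$ condition. $\square$

The next bound is a weighted, algorithmic form of the $O(\log n)$ estimate noted in [DOW20]. Let $\Lambda=\sum_{j=1}^{\alpha(G)}1/j\le1+\ln n$.

**Proposition 3.2.** *For $w\ge0$, we have $\alpha(G,w)\le\alpha_{RSTAB}(G,w)\le\Lambda\,\alpha(G,w)$. Moreover, given $x^*\ge0$, a nonempty set $U$ with $x^*(U)/\alpha(G[U])\ge\rho(G,x^*)/\Lambda$ can be found in polynomial time with an $\mathcal{NP}$ oracle.*

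*Proof.* For $\xi>0$, let $U_\xi=\{i:w_i\ge\xi\}$. If $\alpha(G[U_\xi])\ge j$, then $\xi\le\alpha(G,w)/j$. Thus

$$wx=\int_0^\infty x(U_\xi)\,d\xi,\qquad\int_0^\infty\alpha(G[U_\xi])\,d\xi\le\Lambda\,\alpha(G,w).\tag{2}$$

Together with $STAB(G)\subseteq RSTAB(G)$, this gives the first claim.

For the second, assume $x^*\neq0$. Maximize $wx^*$ over $\{w\ge0:\alpha(G,w)\le1\}$ by the ellipsoid method [GLS88], using the oracle for separation. The incidence vector of any nonempty $U$, divided by $\alpha(G[U])$, is feasible. Hence the optimum is at least $\rho(G,x^*)$. By (2), one of the at most $n$ nonempty level sets of an optimal $w$ has the required ratio. $\square$

For the lower bound, let $\varphi(a,y)$ be a Boolean formula. Call an assignment $a$ *blocking* if $\varphi(a,\cdot)$ is unsatisfiable. Deciding whether a blocking assignment exists is $\Sigma_2^P$-complete [Sto76].

**Theorem 3.3.** *There are constants $c,\delta>0$ and a deterministic polynomial-time algorithm that maps $\varphi$ to a graph $G$ on $n$ vertices with $c\ln n>1$, a positive integer $\kappa\le n$, and a nonzero vector $w\in\{0,\dots,n\}^V$, such that the following hold for $x^*=\frac1\kappa\mathbf 1$.*

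*(a) If $\varphi$ has no blocking assignment, then $x^*\in RSTAB(G)$.*

*(b) If $\varphi$ has a blocking assignment, then*
$$\rho(G,x^*)\ge c\ln n\qquad\text{and}\qquad\alpha_{RSTAB}(G,w)\le\frac{wx^*}{c\ln n}.$$

*(c) In both cases, $x^*$ belongs to $THETA(G)$ and satisfies all the inequalities $x(U)\le\lfloor\vartheta(G[U])\rfloor$, all RFRIs, and all RIs with right-hand side at most $n^\delta$.*

By adding unused variables, we assume that $a\in\{0,1\}^N$, that $\varphi$ has size at most $N$, and that $N$ exceeds a sufficiently large absolute constant. In Sections 4 and 5, "polynomial" means polynomial in $N$. We write $[t]=\{1,\dots,t\}$.

## 4 A set system with a logarithmic gap

We construct a ground set with a family of admissible subsets. If there is no blocking assignment, every set will contain an admissible subset of at least half its size. Otherwise, in certain sets, admissible subsets will cover only an $O(1/\log N)$ fraction.

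### 4.1 Admissible sets

Let $L=\lceil\log_2N\rceil$. Let $q$ be the least power of two larger than $NL^42^L$, and put $m=q^2$. Fix a basis of the field $\mathbb F=\mathbb F_q$ over $\mathbb F_2$. For a field element or a bit string $v$, let $v|_j$ denote its first $j$ bits. The set of *items* is

$$\Omega=\{(z,\lambda,u):z,\lambda\in\mathbb F,\ u\in\{0,1\}^j,\ j\in[L]\}.$$

Its size is polynomial and at least $N$. An item with $u\in\{0,1\}^j$ has *level* $j$ and *load* $2^{-j}$. A set of items is *light* if its total load is at most $2m$.

For $a\in\{0,1\}^N$ and $\sigma\in\mathbb F$, define

$$f_{a,\sigma}(Z)=\sigma+\sum_{i=1}^Na_iZ^i,\qquad A_{a,\sigma}=\big\{\big(z,\lambda,(\lambda f_{a,\sigma}(z))|_j\big):z,\lambda\in\mathbb F,\ j\in[L]\big\}.$$

Then $|A_{a,\sigma}|=Lm$. We say that $(a,\sigma)$ is *close* to $S\subseteq\Omega$ if $|S\cap A_{a,\sigma}|>4m$.

We use the algorithm of Guruswami and Sudan [GS99]. Given $\nu$ distinct points of $\mathbb F^2$, whose first coordinates may repeat, it lists all polynomials of degree at most $N$ passing through more than $\sqrt{N\nu}$ of them. It runs in deterministic time polynomial in $N$, $\nu$, and $q$.

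**Lemma 4.1.** *Given a light set $S$, all pairs close to $S$ can be listed in polynomial time.*

*Proof.* For $z,\lambda\in\mathbb F$ and $u\in\{0,1\}^L$, let
$$g_z(\lambda,u)=|\{j\in[L]:(z,\lambda,u|_j)\in S\}|\in[0,L].$$
Let $\bar g_z$ be its average over $(\lambda,u)$. The average of $\bar g_z$ over $z$ is the load of $S$ divided by $m$, hence at most 2. For $v\in\mathbb F$, let $\hat g_z(v)$ be the average of $g_z(\lambda,(\lambda v)|_L)$ over $\lambda$. Compute the sets
$$T_z=\{v\in\mathbb F:\hat g_z(v)\ge\bar g_z+1\}.$$

We bound $|T_z|$ by the leftover hash argument [ILL89]. Suppose that $T_z\ne\emptyset$. Let $P$ be the distribution of $(\lambda,(\lambda v)|_L)$ for independent uniform $\lambda\in\mathbb F$ and $v\in T_z$. Let $P_0$ be uniform on $\mathbb F\times\{0,1\}^L$. For $v\ne v'$, the equality $(\lambda v)|_L=(\lambda v')|_L$ holds with probability $2^{-L}$. Therefore

$$\|P-P_0\|_2^2=\|P\|_2^2-\frac1{q2^L}\le\frac1{q|T_z|},\qquad\text{and so}\qquad\|P-P_0\|_1\le\sqrt{2^L/|T_z|}.$$

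The expectations of $g_z$ under $P$ and $P_0$ differ by at least 1, and by at most $L\|P-P_0\|_1$. Hence $|T_z|\le L^22^L$.

Now let $(a,\sigma)$ be close to $S$, and put $f=f_{a,\sigma}$. The average of $\hat g_z(f(z))$ over $z$ equals $|S\cap A_{a,\sigma}|/m>4$. Each term is at most $L$, and it is less than $\bar g_z+1$ unless $f(z)\in T_z$. Thus $f(z)\in T_z$ for more than $q/L$ values of $z$.

There are $\nu\le qL^22^L$ points $(z,v)$ with $v\in T_z$, and $q/L>\sqrt{N\nu}$ by the choice of $q$. The Guruswami–Sudan algorithm therefore lists $f$. We keep those listed polynomials that correspond to close pairs. $\square$

We call $S\subseteq\Omega$ *admissible* if it is light and no pair $(a,\sigma)$ with $a$ blocking is close to it. The empty set and all singletons are admissible. By Lemma 4.1, admissibility has a certificate of polynomial length that can be checked in polynomial time: one satisfying assignment of $\varphi(a,\cdot)$ for each close pair $(a,\sigma)$.

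**Proposition 4.2.** *(i) If there is no blocking assignment, every $A\subseteq\Omega$ has an admissible subset of size at least $|A|/2$.*

*(ii) If $a$ is blocking, then $|S\cap A_{a,\sigma}|\le4m$ for all admissible $S$ and all $\sigma$.*

*(iii) For each item $e$, the number $\omega_e=|\{\sigma:e\in A_{a,\sigma}\}|$ does not depend on $a$.*

*Proof.* In (i), every light set is admissible. For $A\ne\emptyset$, let $S$ consist of $\lceil|A|/2\rceil$ items of $A$ of highest level, and let $j$ be the lowest level in $S$. At least $|A|-|S|+1\ge|S|$ items of $A$ have level at most $j$. As $\Omega$ has fewer than $m2^{j+1}$ such items, the load of $S$ is at most $|S|2^{-j}\le2m$.

Part (ii) holds by definition. Part (iii) holds because $\sigma\mapsto f_{a,\sigma}(z)$ is a bijection of $\mathbb F$ for all $a$ and $z$. $\square$

### 4.2 Local checks for admissible sets

The edges of a graph express only pairwise conflicts, so we need a local description of admissibility. We use assignment testers [Din07], also known as probabilistically checkable proofs of proximity [BGH+06]. After the standard replacement of constant-size constraints by clauses, the result reads as follows.

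> There are a constant $\gamma_0>0$ and a deterministic polynomial-time algorithm that turns a satisfiable Boolean circuit $\Phi$ into a 3-CNF formula $\Psi$, on the inputs of $\Phi$ and auxiliary variables, with two properties. Every input accepted by $\Phi$ extends to an assignment satisfying $\Psi$. If an input has relative Hamming distance at least $1/8$ from all accepted inputs, each of its extensions violates at least a fraction $\gamma_0$ of the clauses.

**Lemma 4.3.** *One can construct in polynomial time 3-CNF formulas $\Psi_e$, $e\in\Omega$, on a common set of variables and with a common number of clauses, at least $|\Omega|$, such that:*

*(i) for every admissible $S$, some assignment satisfies all $\Psi_e$ with $e\in S$;*

*(ii) for every assignment, there is an admissible $S$ such that at least a fraction $\gamma_0/2$ of the clauses of $\Psi_e$ is violated for each $e\notin S$.*

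*Proof.* Encode messages of the form (incidence vector of $S$, certificate), padded to a fixed length, with a binary linear code of polynomial length and relative distance at least $1/4$. A Reed–Solomon code concatenated with a Hadamard code will do.

Let $\Phi_e$ accept exactly the codewords whose message consists of a set containing $e$ and a valid certificate of its admissibility. This circuit can be built in polynomial time, and it is satisfiable because $\{e\}$ is admissible. Apply the assignment tester to each $\Phi_e$, with shared inputs and disjoint auxiliary variables. Property (i) follows.

Given an assignment, at most one codeword is at distance less than $1/8$ from its input part. If such a codeword exists and encodes a set with a valid certificate, let $S$ be that set. Otherwise, let $S=\emptyset$. For $e\notin S$, the input is at distance at least $1/8$ from everything accepted by $\Phi_e$, so at least a fraction $\gamma_0$ of the clauses is violated.

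Finally, repeat the clause lists cyclically up to a common length that is at least $|\Omega|$ and at least the length of each list. This reduces violated fractions by a factor of at most 2. $\square$

Next, we make the local appearance of a satisfying assignment independent of $S$. A *check* is a constraint on a constant number of variables with domains of constant size. A *view* of a check is an assignment to these variables, and it is *accepted* if it satisfies the constraint.

**Proposition 4.4.** *There are absolute constants $\gamma\in(0,1)$ and $K_0\in\mathbb N$ with the following property. One can construct in polynomial time a set of variables and, for each item, a list of $R\ge|\Omega|$ checks, such that the number of accepted views of each check divides $K_0$, and:*

*(i) for every admissible $S$, there is a random assignment under which the view of each check of each $e\in S$ is uniform over the accepted views of that check;*

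*(ii) for every assignment, there is an admissible $S$ such that at least a fraction $2\gamma$ of the checks of each $e\notin S$ fails.*

*Proof.* By Barrington's theorem [Bar89], there are a constant $\ell\ge2$, indices $i_1,\dots,i_\ell\in[6]$, and maps $g_j:\{0,1\}\to\mathrm{Sym}_5$ into the symmetric group on five letters such that, for $b\in\{0,1\}^6$,

$$g_1(b_{i_1})\cdots g_\ell(b_{i_\ell})=\mathrm{id}\iff(b_1\oplus b_2)\vee(b_3\oplus b_4)\vee(b_5\oplus b_6).$$

Represent every variable of Lemma 4.3 as the exclusive or of two new bits, its *shares*. For each occurrence of a clause in $\Psi_e$, let $b_1,\dots,b_6$ be the shares of its three variables, with the first share complemented for a negated literal. Introduce variables $\pi_1,\dots,\pi_\ell,\tau_1,\dots,\tau_\ell\in\mathrm{Sym}_5$ private to this occurrence, and write $\pi_0=\pi_\ell$. Give item $e$ the $\ell+1$ checks

$$\tau_j=\pi_{j-1}^{-1}\,g_j(b_{i_j})\,\pi_j\qquad(j\in[\ell]),\tag{3}$$
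$$\tau_1\cdots\tau_\ell=\mathrm{id}.\tag{4}$$

Each check (3) has $2\cdot120^2$ accepted views, and (4) has $120^{\ell-1}$. We can thus take $K_0=120^{\ell+1}$.

If all these checks pass, the product of the $g_j(b_{i_j})$ is the identity, and the clause is satisfied. Lemma 4.3(ii) therefore gives (ii) with $\gamma=\gamma_0/(4(\ell+1))$.

For (i), take the assignment of Lemma 4.3(i) and split each value into two shares uniformly at random. Choose all $\pi_j$ independently and uniformly, and define the $\tau_j$ by (3). A check (3) reads a single share. This share, $\pi_{j-1}$, and $\pi_j$ are independent and uniform, so the view is uniform over the accepted ones.

For (4), fix the shares and $\pi_0$. The map from $(\pi_1,\dots,\pi_{\ell-1})$ to $(\tau_1,\dots,\tau_{\ell-1})$ is then a bijection, so the latter tuple is uniform. For $e\in S$, the clause is satisfied, so (4) holds and determines $\tau_\ell$. $\square$

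## 5 From admissible sets to stable sets

Each item will become a large block of vertices. This creates a difficulty: a set $U$ may contain any fraction of each block, and can thereby imitate an inequality with nonbinary coefficients on the items. In particular, it could imitate the load constraint, whether or not a blocking assignment exists. We prevent this by placing on each block a graph in which small subsets have a disproportionately large stability number.

### 5.1 Lexicographic powers of odd holes

For $s\ge2$, let $C_{2s+1}$ be the odd hole on $\mathbb Z_{2s+1}$. Its $k$-th lexicographic power $H_k$ has vertex set $\mathbb Z_{2s+1}^k$. Two distinct words are adjacent if, at the first position where they differ, their letters are adjacent in the hole. By induction, $\alpha(H_k)=s^k$.

**Lemma 5.1.** *For every $s\ge2$, there is $\theta\in(0,1)$ such that, for all $k\ge0$ and $B\subseteq V(H_k)$,*
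$$\alpha(H_k[B])\ge s^k\left(\frac{|B|}{(2s+1)^k}\right)^{\theta}.$$

*Proof.* Let $Z$ be the polytope of all $z\in\mathbb R_+^{2s+1}$ with $z(I)\le s$ for every stable set $I$ of the hole. Summing over the rotations of $\{0,2,\dots,2s-2\}$ gives $\sum_iz_i\le2s+1$. If equality holds, all rotations are tight. Comparing $\{0,2,\dots,2s-2\}$ with $\{2,4,\dots,2s\}$ then gives $z_0=z_{2s}$, and by rotation $z=\mathbf 1$.

Hence each of the finitely many vertices $z\ne\mathbf 1$ of $Z$ has $\sum_iz_i<2s+1$. By continuity, there is $p>1$ such that
$$\textstyle\sum_iz_i^p\le2s+1\tag{5}$$
at all vertices of $Z$. By convexity, (5) holds on all of $Z$. Put $\theta=1/p$.

We use induction on $k$, the cases $k=0$ and $B=\emptyset$ being trivial. Let $\mu_i$ be the density of $B$ among the words starting with $i$. Put $\zeta=\frac1s\max_I\sum_{i\in I}\mu_i^\theta$, where $I$ ranges over the stable sets of the hole. The induction hypothesis gives $\alpha(H_k[B])\ge s^k\zeta$. The vector $(\mu_i^\theta/\zeta)_i$ lies in $Z$, so (5) yields $\zeta^p\ge\sum_i\mu_i/(2s+1)$. The last quantity is the density of $B$. $\square$

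### 5.2 Construction of the graph

**Constants.** By taking a fixed power of the Margulis–Gabber–Galil expanders [HLW06, Section 8], we obtain a constant $D$ with the following property. On any set whose size is a perfect square, one can efficiently build a $D$-regular multigraph whose normalized adjacency matrix has norm at most $\gamma/2$ on the vectors orthogonal to $\mathbf 1$. Fix $s\ge2$ with
$$\ln(2s+1)\ge\frac{4\ln3\cdot\ln(2D)}{\gamma},\tag{6}$$
and take $\theta$ from Lemma 5.1. By [Lov79],
$$\vartheta_s:=\vartheta(C_{2s+1})=\frac{(2s+1)\cos\frac\pi{2s+1}}{1+\cos\frac\pi{2s+1}}>s.$$

**Parameters.** For a positive integer constant $d$, to be fixed in Lemma 5.2, let
$$M=R^{2d-1},\qquad W=[M]\times[R],\qquad t=\lceil\log_2|W|\rceil.$$
Build the expander on $W$. Let $\mathcal W$ be the set of its walks with $t$ vertices, counted with edge multiplicities, so that $|\mathcal W|=|W|D^{t-1}\le(2D)^t$. Let $k$ be the least integer with $(2s+1)^k\ge|\mathcal W|$, and put

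$$H=H_k,\quad h=(2s+1)^k,\quad\alpha_H=s^k,\quad\eta=\frac{2t}M,\quad\varepsilon=2\exp(1-\gamma t/2).$$

**Lemma 5.2.** *The constant $d$ can be chosen so that, for all sufficiently large $N$,*

$$(2\eta)^{\theta-1}\ge|\Omega|,\qquad(\vartheta_s/s)^k\ge|\Omega|,\qquad(\alpha_H/|\Omega|)^{1/\theta-1}\ge|\Omega|,\tag{7}$$
$$\varepsilon h\le\alpha_H/L.\tag{8}$$

*Proof.* For fixed $d$ and large $N$, we have $4t\le R$, so $2\eta\le R^{2-2d}\le|\Omega|^{2-2d}$. Also, $h\ge|W|$ gives $k\ge2d\ln|\Omega|/\ln(2s+1)$. Since $s$, $\theta$, and $\vartheta_s$ do not depend on $d$, all three inequalities in (7) hold when $d$ is a large enough constant.

The minimality of $k$ gives $k-1\le t\ln(2D)/\ln(2s+1)$. By (6), $h/\alpha_H\le3^k\le3\exp(\gamma t/4)$. As $t\ge L$, we obtain $\varepsilon h/\alpha_H\le6\exp(1-\gamma L/4)$, which is at most $1/L$ for large $N$. $\square$

**Tests.** Assign a walk to each $r\in V(H)$, using every walk at most $\lceil h/|\mathcal W|\rceil\le2h/|\mathcal W|$ times. Any property of walks then holds for a fraction of the vertices of $H$ that is at most twice its probability for a uniform walk.

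Make $tM$ disjoint copies of the variables of Proposition 4.4, indexed by $(i,j)\in[t]\times[M]$. Let $e\in\Omega$, and let $r\in V(H)$ have the walk $(j_1,p_1),\dots,(j_t,p_t)$. The *test* $(e,r)$ runs check number $p_i$ of item $e$ on copy $(i,j_i)$, for each $i\in[t]$. These $t$ copies are distinct. An accepted view of the test consists of an accepted view of each of its checks, so the number of accepted views divides $K=K_0^t$.

**Vertices and edges.** For each test $(e,r)$, create a set $Q_{e,r}$ of $K$ vertices. Label them with the accepted views of the test, using all of them equally often. Let $V_e=\bigcup_rQ_{e,r}$ and $V=\bigcup_eV_e$. Two distinct vertices, in $Q_{e,r}$ and $Q_{e',r'}$, are adjacent in $G$ if at least one of the following holds:

- (E1) their labels give different values to the same variable of the same copy;
- (E2) $(e,r)=(e',r')$;
- (E3) $e=e'$, and $r$ is adjacent to $r'$ in $H$.

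Since $t=O(\log N)$ and $h\le(2s+1)(2D)^t$, the number of vertices $n=|\Omega|hK$ is polynomial, and so is the construction time. In particular, for an absolute constant $\delta>0$,

$$n^\delta\le N\le|\Omega|\le n\qquad\text{and}\qquad L\ge\delta\ln n.\tag{9}$$

### 5.3 On the stability number of the induced subgraphs

**Lemma 5.3.** *For every admissible $S$, one can randomly choose vertices $v(e,r)\in Q_{e,r}$, for $e\in S$ and $r\in V(H)$, so that:*

*(i) no two chosen vertices satisfy (E1) or (E2);*

*(ii) each $v(e,r)$ is uniform in $Q_{e,r}$;*

*(iii) for each $e\in S$ and each $r$, the vertices $v(e,r)$ and $v(e,r')$ are independent random variables for all but at most $\eta h$ values of $r'$.*

*Proof.* Draw the assignment of Proposition 4.4(i) independently in every copy. For $e\in S$, the view of the test $(e,r)$ is uniform over its accepted views. Choose $v(e,r)$ uniformly among the vertices of $Q_{e,r}$ with this label, using fresh randomness for each test. This gives (i) and (ii).

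Two tests that use no common copy give independent vertices. Each vertex of a uniform walk is uniform in $W$, so such a walk uses one of the $t$ copies of a given test with probability at most $t/M$. The corresponding fraction of vertices $r'$ is at most $2t/M=\eta$. $\square$

For $U\subseteq V$, let $\mu_e=|U\cap V_e|/(hK)$ be its density in the block of $e$, and let $\mu(A)=\sum_{e\in A}\mu_e$.

**Proposition 5.4.** *For every $U\subseteq V$ and every admissible $S$,*
$$\alpha(G[U])\ge\alpha_H\sum_{e\in S}\mu_e(\mu_e+\eta)^{\theta-1}.\tag{10}$$
*Moreover, $\alpha(G[U])\ge\alpha_H\,\mu_e^\theta$ for every item $e$.*

*Proof.* Choose vertices as in Lemma 5.3. For $e\in S$, let $B_e=\{r:v(e,r)\in U\}$ and $X_e=|B_e|/h$. Take a maximum stable set of $H[B_e]$ for each $e\in S$. The corresponding vertices $v(e,r)$ together form a stable set of $G[U]$, because (E3) applies only within a block. By Lemma 5.1, in every outcome,
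$$\alpha(G[U])\ge\alpha_H\sum_{e\in S}X_e^\theta.\tag{11}$$

Lemma 5.3(ii) gives $\mathbb EX_e=\mu_e$. In the expansion of $\mathbb EX_e^2$, the independent pairs $(r,r')$ contribute at most $\mu_e^2$. The other pairs contribute at most $h^{-2}\sum_r\eta h\Pr[r\in B_e]=\eta\mu_e$. By Hölder's inequality,
$$\mu_e^{2-\theta}\le\mathbb E[X_e^\theta]\,\big(\mathbb E[X_e^2]\big)^{1-\theta}\le\mathbb E[X_e^\theta]\,\big(\mu_e(\mu_e+\eta)\big)^{1-\theta}.$$
Thus $\mathbb E[X_e^\theta]\ge\mu_e(\mu_e+\eta)^{\theta-1}$, and (10) follows by taking expectations in (11).

For the last claim, apply (11) to $S=\{e\}$ and to an outcome with $X_e\ge\mu_e$. $\square$

For unions of whole blocks, we have an upper bound.

**Proposition 5.5.** *Let $A\subseteq\Omega$ satisfy $|S\cap A|\le\Delta$ for all admissible $S$, and let $U=\bigcup_{e\in A}V_e$. Then*
$$\alpha(G[U])\le\alpha_H\,(2\Delta+|A|/L).$$

*Proof.* Let $I\subseteq U$ be stable. By (E1), its labels extend to an assignment of all copies. For each copy $(i,j)$, let $S_{ij}$ be the admissible set given by Proposition 4.4(ii). Call an item *popular* if it lies in at least half of these $tM$ sets. By double counting, $A$ contains at most $2\Delta$ popular items. By (E2) and (E3), $|I\cap V_e|\le\alpha_H$ for every item. It therefore suffices to show that $|I\cap V_e|\le\alpha_H/L$ when $e$ is not popular.

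For such an $e$, let $W_i$ be the set of $(j,p)\in W$ such that check $p$ of $e$ passes on copy $(i,j)$. Put $\beta_i=|W_i|/|W|$. In at least half of the copies, at least a fraction $2\gamma$ of the checks of $e$ fails. Hence $\sum_i\beta_i\le(1-\gamma)t$.

We apply the standard estimate for expander walks. Let $\Gamma$ be the normalized adjacency matrix, $\mathbf u$ the constant unit vector, and $\Pi_i$ the coordinate projection onto $W_i$. A uniform walk has its $i$-th vertex in $W_i$ for all $i$ with probability $\mathbf u^T\Pi_1\Gamma\Pi_2\cdots\Gamma\Pi_t\mathbf u$. Since $\|\Gamma-\mathbf u\mathbf u^T\|\le\gamma/2$, we have $\|\Pi_i\Gamma\Pi_{i+1}\|\le\sqrt{\beta_i\beta_{i+1}}+\gamma/2$. The probability is thus at most

$$\prod_{i=1}^{t-1}\left(\frac{\beta_i+\beta_{i+1}}2+\frac\gamma2\right)\le\exp\left(\sum_{i=1}^t\beta_i+\frac{\gamma t}2-(t-1)\right)\le\exp(1-\gamma t/2).$$

So at most $\varepsilon h$ tests $(e,r)$ pass. The set $I$ meets $Q_{e,r}$ only if this test passes, and then in a single vertex. By (8), $|I\cap V_e|\le\alpha_H/L$. $\square$

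## 6 Hardness of separation and optimization

### 6.1 Proof of Theorem 3.3

Fix an integer constant $C\ge1+8/(1-2^{\theta-1})$, and let
$$\kappa=\lceil ChK/\alpha_H\rceil,\qquad c=\frac{\delta}{18C},\qquad w_v=\omega_e\ \text{ for }v\in V_e.$$
By Proposition 4.2(iii), $w$ can be computed using $a=0$. It is nonzero, and its entries are at most $q\le n$. For large $N$, we have $\kappa\le n$ and $c\ln n>1$. Since $x^*(U)=hK\mu(\Omega)/\kappa$, every $U\subseteq V$ satisfies

$$\frac{\alpha_H\,\mu(\Omega)}{2C}\le x^*(U)\le\frac{\alpha_H\,\mu(\Omega)}C.\tag{12}$$

**Part (a).** Suppose that there is no blocking assignment, and let $U\subseteq V$.

If $\mu_e\le\eta$, then (10) for $S=\{e\}$ and (7) give $\alpha(G[U])\ge|\Omega|\,\alpha_H\mu_e$. These items together contribute at most $\alpha(G[U])$ to $\alpha_H\mu(\Omega)$.

Partition the other items into the classes
$$A_i=\{e:\mu_e>\eta,\ 2^{-i-1}<\mu_e\le2^{-i}\},\qquad i\ge0.$$
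By Proposition 4.2(i), $A_i$ has an admissible subset $S$ of at least half its size, and so $\mu(S)\ge\mu(A_i)/4$. For $e\in A_i$, we have $\mu_e+\eta\le2^{1-i}$, whence $(\mu_e+\eta)^{\theta-1}\ge\frac12\,2^{(1-\theta)i}$. By (10),
$$\alpha_H\,\mu(A_i)\le8\cdot2^{(\theta-1)i}\,\alpha(G[U]).$$

Summing all contributions gives $\alpha_H\mu(\Omega)\le C\alpha(G[U])$. By (12), $x^*(U)\le\alpha(G[U])$.

**Part (b).** Let $a$ be blocking. For $\sigma\in\mathbb F$, put $U_\sigma=\bigcup_{e\in A_{a,\sigma}}V_e$. Propositions 4.2(ii) and 5.5 give $\alpha(G[U_\sigma])\le9m\alpha_H$, while (12) gives $x^*(U_\sigma)\ge Lm\alpha_H/(2C)$. By (9),
$$\frac{x^*(U_\sigma)}{\alpha(G[U_\sigma])}\ge\frac L{18C}\ge c\ln n.$$

By Proposition 4.2(iii), $w$ is the sum of the incidence vectors of the sets $U_\sigma$. Every $x\in RSTAB(G)$ therefore satisfies
$$wx\le\sum_\sigma\alpha(G[U_\sigma])\le\frac{\sum_\sigma x^*(U_\sigma)}{c\ln n}=\frac{wx^*}{c\ln n}.$$

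**Part (c).** We use two standard consequences of (1). First, let $G'$ and $G''$ have the same vertex set. By the Schur product theorem, the coordinatewise product of a point of $THETA(G')$ and a point of $THETA(G'')$ lies in $THETA(G'\cup G'')$. Second, if $f$ is a homomorphism from $G'$ to $G''$ and $x\in THETA(G'')$, then $(x_{f(v)})_v\in THETA(G')$. This follows by selecting and repeating rows and columns of the matrix in (1).

Let $G_0$ be the graph on $V$ with the edges (E1) and (E2). Choosing $e$ uniformly and applying Lemma 5.3 to $\{e\}$ shows that
$$\frac1{|\Omega|K}\mathbf 1\in STAB(G_0)\subseteq THETA(G_0).$$

For $i\in[k]$, let $G_i$ be the graph on $V$ with those edges (E3) for which $r$ and $r'$ first differ at position $i$. Taking the $i$-th letter of $r$ is a homomorphism from $G_i$ to $C_{2s+1}$. Averaging an optimal point over rotations gives $\frac{\vartheta_s}{2s+1}\mathbf 1\in THETA(C_{2s+1})$, and hence $\frac{\vartheta_s}{2s+1}\mathbf 1\in THETA(G_i)$.

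As $G=G_0\cup\dots\cup G_k$, the body $THETA(G)$ contains the constant vector with entries
$$\frac{\vartheta_s^k}{|\Omega|Kh}\ge\frac{\alpha_H}{Kh}\ge\frac C\kappa\ge\frac2\kappa,$$
where the first inequality is from (7). Being convex and containing 0, it contains $x^*$ and $2x^*$. For nonempty $U$, restriction to $U$ gives $\vartheta(G[U])\ge\max\{1,2x^*(U)\}$. Consequently,
$$x^*(U)\le\tfrac12\vartheta(G[U])\le\lfloor\vartheta(G[U])\rfloor\le\lfloor\alpha_{QSTAB}(G[U])\rfloor.$$

Finally, suppose that $\bar\alpha=\alpha(G[U])\le n^\delta$, so that $\bar\alpha\le|\Omega|$ by (9). The last claim of Proposition 5.4 gives $\mu_e\le(\bar\alpha/\alpha_H)^{1/\theta}$ for all $e$. By (12) and (7),
$$x^*(U)\le\alpha_H|\Omega|\left(\frac{\bar\alpha}{\alpha_H}\right)^{1/\theta}=\bar\alpha\,|\Omega|\left(\frac{\bar\alpha}{\alpha_H}\right)^{1/\theta-1}\le\bar\alpha.\qquad\square$$

### 6.2 Consequences

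**Corollary 6.1.** *RI-SEP is $\Sigma_2^P$-complete, and so is deciding whether the Hall ratio exceeds a given integer. RI-OPT is $\Pi_2^P$-complete, even for integer weights at most $n$.*

*Proof.* Membership follows from Proposition 3.1. Hardness follows from Theorem 3.3, using $\rho(G,\mathbf 1)=\kappa\rho(G,x^*)$ for the Hall ratio and $w_0=wx^*$ for RI-OPT. $\square$

We say that an algorithm approximates a quantity $z$ within a factor $F$ if it returns a number in $[z/F,z]$.

**Corollary 6.2.** *Each of $\rho(G,x^*)$, the Hall ratio, and $\alpha_{RSTAB}(G,w)$, for $x^*,w\ge0$, can be approximated within $1+\ln n$ in polynomial time with an $\mathcal{NP}$ oracle. Unless $\Sigma_2^P=\mathcal P^{\mathcal{NP}}$, none of them can be approximated by such an algorithm within a factor smaller than $c\ln n$ for all large $n$.*

*Proof.* The first claim is Proposition 3.2, since the oracle allows us to compute $\alpha(G,w)$. A factor smaller than $c\ln n$ would distinguish cases (a) and (b) of Theorem 3.3. $\square$

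The equality $\Sigma_2^P=\mathcal P^{\mathcal{NP}}$ would collapse the polynomial hierarchy. Barring this, no polynomial-time procedure that calls a solver on MILPs of polynomial size separates RIs exactly. This is consistent with the exact method of [CG14], whose integer programs have exponentially many constraints that are themselves $\mathcal{NP}$-hard to separate.

The difficulty also persists under any sufficiently mild weakening of the RIs.

**Corollary 6.3.** *Let $F(n)=o(\log n)$, and suppose that $RSTAB(G)\subseteq P(G)\subseteq F(n)\cdot RSTAB(G)$ for every graph $G$. Then deciding whether a given point belongs to $P(G)$ is $\Pi_2^P$-hard.*

*Proof.* Pad $\varphi$ so that $F(n)<c\ln n$. In case (a) of Theorem 3.3, $x^*\in P(G)$. In case (b), $\rho(G,x^*)>F(n)$, so $x^*\notin P(G)$. $\square$

## 7 Concluding remarks

We have shown that the separation of rank inequalities is complete for the second level of the polynomial hierarchy. Unless the hierarchy collapses, $\Theta(\log n)$ is the best approximation factor achievable in polynomial time with an $\mathcal{NP}$ oracle. The hard points are cut off neither by the $\vartheta$-body, nor by RFRIs, nor by RIs with a small right-hand side.

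These are worst-case statements, and they do not conflict with the good bounds observed in the experiments of [CG14]. Our constant $c$ is small, $\kappa$ grows with $n$, and $x^*$ is not claimed to be a vertex of a standard relaxation. It would be interesting to know whether every $c<1$ is attainable, and whether deciding if the Hall ratio exceeds $\kappa$ is $\Sigma_2^P$-complete for some fixed $\kappa$.

## References

[Bar89] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. *Journal of Computer and System Sciences*, 38(1):150–164, 1989.

[BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 36(4):889–974, 2006.

[BLM+22] A. Blumenthal, B. Lidický, R. R. Martin, S. Norin, F. Pfender, and J. Volec. Counterexamples to a conjecture of Harris on Hall ratio. *SIAM Journal on Discrete Mathematics*, 36(3):1678–1686, 2022.

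[CG14] S. Coniglio and S. Gualandi. On the exact separation of rank inequalities for the maximum stable set problem. Optimization Online, preprint 4514, 2014.

[CG17] S. Coniglio and S. Gualandi. On the separation of topology-free rank inequalities for the max stable set problem. In *SEA 2017*, LIPIcs 75, pages 29:1–29:13, 2017.

[CG22] S. Coniglio and S. Gualandi. Optimizing over the closure of rank inequalities with a small right-hand side for the maximum stable set problem via bilevel programming. *INFORMS Journal on Computing*, 2022. doi:10.1287/ijoc.2021.1115.

[Chv75] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B*, 18(2):138–154, 1975.

[CS08] M. Chudnovsky and S. Safra. The Erdős–Hajnal conjecture for bull-free graphs. *Journal of Combinatorial Theory, Series B*, 98(6):1301–1310, 2008.

[CZ12] M. Chudnovsky and Y. Zwols. Large cliques or stable sets in graphs with no four-edge path and no five-edge path in the complement. *Journal of Graph Theory*, 70(4):449–472, 2012.

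[DFK+92] C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. In *CRYPTO*, 1992.

[DHY26] J. Davies, M. Hatzel, and L. Yepremyan. Graphs with large fractional chromatic number and tiny Hall ratio. arXiv:2612.18967, 2026.

[Din07] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

[DOW20] Z. Dvořák, P. Ossona de Mendez, and H. Wu. 1-subdivisions, the fractional chromatic number and the Hall ratio. *Combinatorica*, 40(6):759–774, 2020.

[FGL+96] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

[FK98] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2):187–199, 1998.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

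[GS99] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6):1757–1767, 1999.

[GW23] C. Grüne and L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540, 2023.

[HLW06] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

[ILL89] R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *STOC*, 1989.

[Kil88] J. Kilian. Founding cryptography on oblivious transfer. In *STOC*, 1988.

[Lov79] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1):1–7, 1979.

[LRW14] A. Lodi, T. K. Ralphs, and G. J. Woeginger. Bilevel programming and the separation problem. *Mathematical Programming*, 146:437–458, 2014.

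[MU02] E. Mossel and C. Umans. On the complexity of approximating the VC dimension. *Journal of Computer and System Sciences*, 65(4):660–671, 2002.

[Rut94] V. Rutenburg. Propositional truth maintenance systems: classification and complexity analysis. *Annals of Mathematics and Artificial Intelligence*, 10:207–231, 1994.

[Ste25] R. Steiner. Fractional chromatic number vs. Hall ratio. *Combinatorica*, 45(4), Article 37, 2025.

[Sto76] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[Uma99] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.

[Zuc07] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
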